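\documentclass[a4paper,11pt,fleqn,reqno]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb,times}

\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F_+}
\newcommand{\tr}{\mathop{\rm tr}\nolimits}
\renewcommand{\Re}{\mathop{\rm Re}\nolimits}
\renewcommand{\Im}{\mathop{\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Faber transforms of matrices for convex sets with a circular cutout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $E$ be obtained from a convex set containing the numerical range of an operator $A$ by cutting out a disk $|z|<r$, where $A^{-1}$ has numerical radius at most $1/r$. Beckermann and Crouzeix proved that the Faber polynomials of $E$ satisfy $\|F_n(A)\|\le 2+2\omega/\pi<6$, with $\omega$ the opening angle of the cutout. We show that $\|F_n(A)\|\le4$. The same bound holds for the whole Faber transform, for which the constant $4$ is optimal. For large $n$ we also obtain $\|F_n(A)\|<2+\omega/\pi$, and we deduce sharper error bounds for GMRES.
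\end{abstract}

\maketitle

\noindent{\bf Classification AMS:} 47A12, 30E10, 65F10

\section{Introduction and statement of the results}

Let $A$ be a bounded invertible operator on a complex Hilbert space $\mathcal H$, with spectrum $\sigma(A)$, numerical range $W(A)=\{\langle Au,u\rangle\,;\|u\|=1\}$ and numerical radius $w(A)=\sup\{|z|\,;z\in W(A)\}$. The convergence of GMRES for $Ax=b$ is controlled by
\begin{align*}
 \delta_n(A)=\min\{\|p(A)\|\,;\ \deg p\le n,\ p(0)=1\},
\end{align*}
and Faber polynomials are good candidates for $p$. Given a compact set $E$ bounded by a Jordan curve, let $\Phi$ map the exterior of $E$ conformally onto the exterior of the unit disk $\D$, with $\Phi(\infty)=\infty$ and $\Phi'(\infty)>0$. The Faber polynomial $F_n$ is the polynomial part of $\Phi^n$ at infinity. For a polynomial $f(\zeta)=\sum_j a_j\zeta^j$ we also consider, as in \cite{BR}, the Faber transform
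\begin{align*}
 \F(f)=2a_0+\sum_{j\ge1}a_jF_j .
\end{align*}

If $E$ is convex and contains $W(A)$, then $\|F_n(A)\|\le2$. This result of Beckermann \cite{B} extends a scalar estimate of K\H ov\'ari and Pommerenke \cite{KP}. More generally $\|\F(f)(A)\|\le2\|f\|_{L^\infty(\D)}$, see \cite{BR}, and \cite{La} for refinements on ellipses. Convex sets give no information on $\delta_n(A)$ when $0\in W(A)$. This led Beckermann and Crouzeix \cite{BC} to the following setting, which we adopt throughout. Let $E_1\supset W(A)$ be compact and convex, let $r>0$, and suppose that
\begin{align*}
 E=\{z\in E_1\,;\ |z|\ge r\}
\end{align*}
is bounded by a Jordan curve, made of an arc $\Gamma_1$ of $\partial E_1$ and of the arc $\Gamma=\{z\in E\,;|z|=r\}$, of opening angle $\omega\in(0,2\pi)$. We put $\gamma=1/|\Phi(0)|<1$ and $v(E)=1+\omega/\pi$, and consider the two hypotheses
\begin{align*}
 \textbf{(a)}\quad \|A^{-1}\|\le1/r,\qquad\qquad \textbf{(b)}\quad w(A^{-1})\le1/r,
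\end{align*}
the second being the weaker one. The main result of \cite{BC} states that, for $n\ge1$,
\begin{align}\label{old}
 \|F_n(A)\|\le1+v(E)\ \text{ in case (a)},\qquad \|F_n(A)\|\le2v(E)\ \text{ in case (b)}.
\end{align}
These bounds tend to $4$ and $6$ as $\omega\to2\pi$, and their proof applies to $\F$ as well.

Later work on these sets has dealt with inequalities of the form $\|p(A)\|\le K\|p\|_{L^\infty(E)}$. Crouzeix and Greenbaum \cite{CG} obtained $K=3+2\sqrt3$. After the proofs of Crouzeix's conjecture by Jin \cite{Jin} and by Lorist and Schwenninger \cite{LS}, they lowered this in \cite[\S4.2, \S4.4]{CG2} to
\begin{align}\label{rho}
 \rho_\ell=2+\frac{\ell\,\omega}{2\pi},\qquad\text{where $\ell=1$ in case (a) and $\ell=2$ in case (b)}.
\end{align}
Related matrix-valued inequalities are given in \cite{PT}. When applied to $F_n$, such results carry the extra factor $\|F_n\|_{L^\infty(E)}$, which can be close to $3$, see Remark~\ref{rem}. To our knowledge, \eqref{old} itself has not been improved so far.

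Our first result says that the weaker hypothesis (b) costs nothing in the worst case.

\begin{theorem}\label{thm1}
In case {\rm(b)} we have, for every polynomial $f$,
\begin{align*}
 \|\F(f)(A)\|\le4\,\|f\|_{L^\infty(\D)} .
\end{align*}
No smaller constant is valid for all $E$, even if $\dim\mathcal H=1$ and $f(0)=0$.
\end{theorem}

This improves \eqref{old} in every degree when $\omega>\pi$, which is the case of a cutout centered inside $E_1$ and reaching its boundary only through a short arc. Our second result applies to every $\omega$. For large $n$, it halves the excess over $2$ in both parts of \eqref{old}.

\begin{theorem}\label{thm2}
Let $n\ge1$ and $\omega_n=\min\bigl\{\omega,\ \frac{4}{n\log(1/\gamma)}\bigr\}$.
\\[2pt]{\bf(i)} In case {\rm(a)}, $\|F_n(A)\|\le\min\bigl\{2+\frac{\omega+\omega_n}{2\pi},\ 3+\gamma^n\bigr\}$.
\\[2pt]{\bf(ii)} In case {\rm(b)}, $\|F_n(A)\|\le\min\bigl\{2+\frac{\omega+\omega_n}{\pi},\ 4\bigr\}$.
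\\[2pt]{\bf(iii)} There is $\eta>0$, depending only on $\omega$, such that in case {\rm(b)} we have $\|F_n(A)\|\le1+v(E)-\eta$ whenever $n\log(1/\gamma)>1/\eta$.
\end{theorem}

By (iii), the conclusion drawn in \cite{BC} from (a) already follows from (b) for large $n$, and $\|F_n(A)\|$ then lies strictly below the spectral constant $\rho_2$. Our value of $\eta$ is very small, so this part is only of qualitative interest.

Both theorems are proved in \S2, starting from the integral representation of \cite{BC}. The new ingredient for Theorem~\ref{thm1} is the Szeg\H o-type inequality of Lemma~\ref{szego}, which brings in the arc of the circle $|z|=r$ lying outside $E$. The oscillation of the symbol on this arc is controlled in Lemma~\ref{variance}. In \S3 we return to $\delta_n(A)$.

\section{Proof of the results}

We first move the spectrum away from $\partial E$. By (b) we have $\sigma(A)\subset E$. For small $t=2^{-j}$, the closed $t$-neighborhood $E_1^t$ of $E_1$ is convex with $C^1$ boundary. By Sard's lemma there is $r_t\in(r-t,r-t/2)$ such that the circle $|z|=r_t$ meets $\partial E_1^t$ transversally. The component $E^t$ of $\{z\in E_1^t\,;|z|\ge r_t\}$ containing $E$ is then bounded by one arc of this circle and one arc of $\partial E_1^t$, and has $E$ in its interior. The sets $E^t$ decrease to $E$. Hence their opening angles tend to $\omega$ and, by Carath\'eodory's kernel theorem, their Faber polynomials and their numbers $\gamma$ tend to those of $E$. Note also that $E_1$ omits a point of modulus $r$, so that $\Re(\bar\nu A)\le r\le2r_t$ for some $|\nu|=1$.

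Therefore, after scaling, we may assume in the proofs of the upper bounds that
\begin{itemize}
\item $r=1$, and $E$ is a component of $E_1\setminus\D$ with $\partial E=\Gamma_1\cup\Gamma$ as above;
\item $\sigma(A)$ lies in the interior of $E$, and $\Re(\bar\nu A)\le2$ for some $|\nu|=1$.
\end{itemize}
Let $m$ be the normalized arc length on $\T=\partial\D$, and put
\begin{align*}
 G=\T\setminus\Gamma,\qquad \varepsilon=m(G)=1-\frac{\omega}{2\pi},\qquad [g]=\frac1\varepsilon\int_Gg\,dm .
\end{align*}
With $B=A^{-1}$ we define for $z\in\T$
\begin{align}\label{K}
 K(z)&=(I-zB)^{-1}+(I-\bar zB^*)^{-1}\\
 &=(I-\bar zB^*)^{-1}(2I-zB-\bar zB^*)(I-zB)^{-1}.\notag
\end{align}
Then $K\ge0$ by (b), and $\int_\T K\,dm=2I$. We write $\|u\|_K^2=\langle K(z)u,u\rangle$.

Fix a polynomial $f=\sum a_j\zeta^j$ bounded by $1$ on $\D$. The function $\varphi=\sum\bar a_j\Phi^{-j}$ is holomorphic and bounded by $1$ outside $E$, in particular in $\D$. It extends continuously to $\partial E$, where it equals $\overline{f\circ\Phi}$. We set
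\begin{align*}
 T=\F(f)(A)^*,\qquad c=\int_\Gamma\varphi\,dm .
\end{align*}
The next lemma collects what we need from the double layer potential. Estimate \eqref{mass} is contained in the proof of \cite[Lemma~4]{BC}, see also \cite{CGL}. An integral similar to $J$ plays a central role in \cite{LS,CG2}.

\begin{lemma}\label{basic}
With $\ell$ and $\rho_\ell$ as in \eqref{rho}, we have
\begin{align}\label{mass}
 \|T+\ell cI\|\le\rho_\ell .
\end{align}
Moreover $[K]\le2I$, and for all unit vectors $x,y$,
\begin{align}\label{J}
 0\le J&:=\int_\Gamma\bigl(\|x\|_K^2+\|y\|_K^2+2\Re(\varphi\langle Kx,y\rangle)\bigr)\,dm\\
 &\le 8-4\varepsilon+2\Re\langle(T+2cI)x,y\rangle .\notag
\end{align}
\end{lemma}

\begin{proof}
Let $d\mu=\frac1{2\pi i}\bigl((\sigma-A)^{-1}d\sigma-(\bar\sigma-A^*)^{-1}d\bar\sigma\bigr)$. Cauchy's formula gives $\int_{\partial E}d\mu=2I$, and \cite[Lemma~3]{BC} states that $F_n(A)=\int_{\partial E}\Phi^nd\mu$ for $n\ge1$. Hence $T=\int_{\partial E}\varphi\,d\mu$.

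On $\partial E_1$ the measure $\mu$ is positive, since $W(A)\subset E_1$, and has mass $2I$. On $\Gamma$, which is traversed clockwise, $d\mu=(K-2I)\,dm$. In case (a) we have
$K-I=(I-\bar zB^*)^{-1}(I-B^*B)(I-zB)^{-1}\ge0$.
Thus in both cases the measure $M_\ell=\mu+\ell\, m|_\Gamma\, I$ on $\partial E$ is positive, has mass $\rho_\ell I$, and satisfies $\int\varphi\,dM_\ell=T+\ell cI$. This gives \eqref{mass}.

The scalar measure $\langle M_2x,x\rangle+\langle M_2y,y\rangle+2\Re(\varphi\langle M_2x,y\rangle)$ is also positive. Comparing its mass on $\Gamma$ with its total mass, and using $\rho_2=4-2\varepsilon$, we get \eqref{J}. Finally,
\begin{align*}
 \int_G(K-2I)\,dm=-\mu(\Gamma)=\mu(\Gamma_1)-2I\le0 .
\end{align*}
\end{proof}

In \cite{BC} the term $c$ is estimated by $\omega/2\pi$. We shall instead compensate for it by a lower bound for $J$. This involves the numbers
\begin{align*}
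 b=[\varphi],\qquad V=\bigl[|\varphi-b|^2\bigr],\qquad Y=\bigl[1-|\varphi|^2\bigr],
\end{align*}
for which $1-|b|^2=V+Y$. The following lemma combines Ando's factorization with Szeg\H o's classical outer function argument. We write $|u_0\wedge u_1|^2=\|u_0\|^2\|u_1\|^2-|\langle u_0,u_1\rangle|^2$.

\begin{lemma}\label{szego}
There is a self-adjoint contraction $Z$ such that, for all $u_0,u_1\in\mathcal H$, the function $d=u_0+\varphi u_1$ satisfies
\begin{align*}
 \langle(I+Z)d(0),d(0)\rangle\le\Bigl(\frac1{1-\varepsilon}\int_\Gamma\|d\|_K^2\,dm\Bigr)^{1-\varepsilon}
 \Bigl(2\bigl[\|d\|^2\bigr]+4\sqrt V\,|u_0\wedge u_1|\Bigr)^{\varepsilon}.
\end{align*}
The same inequality holds for $d=u_0+\bar\varphi u_1$, with $I-Z$ in place of $I+Z$.
\end{lemma}

\begin{proof}
Ando's theorem \cite{Ando} states that $w(B)\le1$ implies $B=(I+Z)^{1/2}C(I-Z)^{1/2}$ with contractions $C$ and $Z=Z^*$. Hence
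\begin{align*}
 2|\langle Bu,u'\rangle|\le\langle(I-Z)u,u\rangle+\langle(I+Z)u',u'\rangle .
\end{align*}
Let $g:\D\to\mathcal H$ be bounded and holomorphic, and write $(I-zB)^{-1}g=\sum_{j\ge0}g_jz^j$. By \eqref{K} and the preceding inequality,
\begin{align}\label{pred}
 \int_\T\|g\|_K^2\,dm=\sum_{j\ge0}\bigl(2\|g_j\|^2-2\Re\langle Bg_j,g_{j+1}\rangle\bigr)\ge\langle(I+Z)g(0),g(0)\rangle .
\end{align}
Take $g=Od$, where $O$ is the outer function with $|O|^{-2}=\|d\|_K^2+t$ on $\T$, and let $t\downarrow0$. This yields
\begin{align}\label{GM}
 \langle(I+Z)d(0),d(0)\rangle\le\exp\int_\T\log\|d\|_K^2\,dm .
\end{align}
Replacing $(z,B,Z)$ by $(\bar z,B^*,-Z)$ leaves $K$ unchanged, and gives \eqref{GM} with $I-Z$ for $d=u_0+\bar\varphi u_1$.

By Jensen's inequality, the contribution of $\Gamma$ to \eqref{GM} is at most the first factor of the claim. For the contribution of $G$, consider the positive operator $D=[dd^*]$, of rank at most $2$. On $G$ the function $d$ takes its values in the range of $D$, where we take inverses. By Cauchy--Schwarz, $dd^*\le\langle D^{-1/2}d,d\rangle D^{1/2}$, and so
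\begin{align*}
 \|d\|_K^2\le\langle D^{-1/2}d,d\rangle\ \tr(D^{1/2}K)\qquad\text{on }G .
\end{align*}
The first factor on the right has mean $\tr D^{1/2}$. The second has mean at most $2\tr D^{1/2}$, since $[K]\le2I$. Jensen's inequality, applied to each factor, gives
\begin{align*}
 \exp\bigl[\log\|d\|_K^2\bigr]\le2(\tr D^{1/2})^2=2\tr D+4\sqrt{\lambda_1\lambda_2},
\end{align*}
where $\lambda_1,\lambda_2$ are the two possibly non-zero eigenvalues of $D$. Now $\tr D=[\|d\|^2]$, and $D=[d][d]^*+Vu_1u_1^*$ shows that $\lambda_1\lambda_2=V|u_0\wedge u_1|^2$.
\end{proof}

Next we use that $\varphi$ continues holomorphically across $G$.

\begin{lemma}\label{variance}
If $\varepsilon\le1/2$, then $V\le\frac35Y$.
\end{lemma}

\begin{proof}
After a rotation, $G=\{e^{i\theta}\,;|\theta|<\theta_0\}$ with $\theta_0=\pi\varepsilon\le\pi/2$. The point $\cos\theta_0$ belongs to $E_1\cap\D$. The segment joining any $z\in E$ to this point stays in $E$ until it meets $\T$, and hence meets $\T$ in $\Gamma$. Consequently $\Re z\le\cos\theta_0$ on $E$, and $\varphi$ is holomorphic and bounded by $1$ on $\D\cup\{\Re z>\cos\theta_0\}$. The map
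\begin{align*}
 u=\log\frac{z-e^{-i\theta_0}}{1-e^{-i\theta_0}z}
\end{align*}
sends this domain onto the strip $\theta_0-\pi<\Im u<\pi$. It sends $G$ onto $\mathbb R$, and $m|_G$ to a multiple of $q(u)\,du$ with $q(u)=1/(\cosh u+\cos\theta_0)$. Write $\varphi(z)=\psi(u)$. The Schwarz--Pick lemma in the strip $-\pi/2<\Im u<\pi$ gives $|\psi'|\le\frac{2}{3\sqrt3}(1-|\psi|^2)$ on $\mathbb R$, and thus
\begin{align}\label{SP}
 |\psi'|^2\le\tfrac4{27}\,(1-|\psi|^2)\qquad\text{on }\mathbb R .
\end{align}

We now use the usual substitution for Hardy inequalities. Let $\psi_0=\psi-\psi(0)$ and $g(u)=\frac12\coth\frac u2$. Then
\begin{align*}
 g^2+g'=\frac14,\qquad \frac{gq'}{q}=-\frac{\cosh u+1}{2(\cosh u+\cos\theta_0)}\le-\frac12 .
\end{align*}
Since $gq|\psi_0|^2$ vanishes at $0$ and at $\pm\infty$, an integration by parts shows that
\begin{align*}
 0\le\int_{\mathbb R}|\psi'-g\psi_0|^2q\,du
 &=\int_{\mathbb R}\Bigl(|\psi'|^2+\bigl(g^2+g'+\tfrac{gq'}q\bigr)|\psi_0|^2\Bigr)q\,du\\
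 &\le\int_{\mathbb R}\bigl(|\psi'|^2-\tfrac14|\psi_0|^2\bigr)q\,du .
\end{align*}
With \eqref{SP} we obtain $V\le[|\varphi-\psi(0)|^2]\le\frac{16}{27}Y\le\frac35Y$.
\end{proof}

The last tool is an elementary inequality.

\begin{lemma}\label{elem}
Let $0\le\tau<1$, $0<h<1$, $\kappa=(1+h)(3+h)$, and
\begin{align*}
 S(t)=(1-\tau h+t)^2,\qquad R(t)=(1-\tau^2)(1-h^2)+\kappa t^2 .
\end{align*}
Then there is $t\in[0,\tau h]$ with
$S(t)-R(t)\ge\min\bigl\{\tfrac35\tau^2(1+h)^2,\ \tfrac3{16}(1-\tau^2)R(t)\bigr\}$.
\end{lemma}

\begin{proof}
Note that $\kappa+1=(2+h)^2$. Suppose first that $\tau h(2+h)^2\ge1$, and take $t=(1-\tau h)/\kappa\le\tau h$. Then $R=(1+\frac1\kappa)(1-\tau h)^2-(h-\tau)^2\le1+\frac1\kappa$, and
\begin{align*}
 S-R=\tfrac1\kappa R+\bigl(1+\tfrac1\kappa\bigr)(h-\tau)^2\ge\bigl(\tfrac1\kappa+(h-\tau)^2\bigr)R .
\end{align*}
We have $\frac1\kappa\ge\frac1{3+5h}\ge\frac{9-5h}{36}$ and $(h-\tau)^2+\frac3{16}\tau^2\ge\frac3{19}h^2\ge\frac5{36}h^2$. The sum of these lower bounds is at least $\frac14-\frac5{144}>\frac3{16}$. Hence $S-R\ge\frac3{16}(1-\tau^2)R$.

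Suppose now that $\tau h(2+h)^2<1$, and take $t=\tau h$. Then $S=1$ and, with $\lambda=h(2+h)$,
\begin{align*}
 g:=1-R=h^2+\tau^2(1-\lambda^2)=h^2+\tau^2(1+h)^2(1-\lambda).
\end{align*}
If the claim fails, then $\tau^2(1+h)^2>\frac53g$ and $g<\frac3{16}(1-g)$, that is, $g<\frac3{19}$.

If $\lambda\le1$, then $g>0$ and $g\ge h^2+\frac53g(1-\lambda)$. Thus
$3h^2\le g\,(5h^2+10h-2)\le\frac{35}2gh^2$,
where we used $(5h-2)^2\ge0$. So $g\ge\frac6{35}>\frac3{19}$, a contradiction.

If $\lambda>1$, we use $\tau<h/\lambda^2$ and find
\begin{align*}
 g\ge h^2(1-\lambda^{-2}+\lambda^{-4})\ge h^2\max\{\tfrac34,\lambda^{-2}\}=\max\{\tfrac34h^2,(2+h)^{-2}\}.
\end{align*}
Distinguishing $h\ge\frac12$ and $h\le\frac12$, we get $g\ge\frac4{25}>\frac3{19}$, again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Assume that $\|T\|>4$. Then $f$ is not constant, so $|\varphi|<1$ outside $E$. Choose unit vectors $x,y$ with $|\langle Tx,y\rangle|>4$. Multiplying first $y$ and then $f$ by unimodular constants, we may suppose that $k:=\langle x,y\rangle\ge0$ and $\langle Tx,y\rangle<-4$. Then \eqref{J} gives $0\le J<4(k\Re c-\varepsilon)$. Put $a=\Re\varphi(0)$ and $L=1+k\Re b>0$. From $|c|\le1-\varepsilon$ and $c=\varphi(0)-\varepsilon b$ we obtain
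\begin{align}\label{absurd}
 \varepsilon<\frac k{1+k}\le\frac12,\qquad J+4\varepsilon L<4ka .
\end{align}
In particular $k>0$ and $0<a<1$. Also $\varepsilon(1+\Re b)\le\varepsilon L/k<a$.

The vectors $x_1=(x+y)/2$ and $x_2=(x-y)/2$ are orthogonal, with norms $\alpha=\sqrt{(1+k)/2}$ and $\beta=\sqrt{(1-k)/2}$. For $s\ge0$ we shall apply Lemma~\ref{szego} to
\begin{align*}
 d_+=(y+sx_2)+\varphi\,(x+sx_2),\qquad d_-=(x-sx_2)+\bar\varphi\,(y-sx_2),
\end{align*}
and estimate from both sides the quantity
\begin{align*}
 \Sigma=\tfrac12\langle(I+Z)d_+(0),d_+(0)\rangle+\tfrac12\langle(I-Z)d_-(0),d_-(0)\rangle .
\end{align*}

\smallskip\noindent{\it Upper bound for $\Sigma$.}
Expand $\|d_\pm\|_K^2$ and replace $|\varphi|^2$ by $1$. The terms linear in $s$ cancel in the sum, and therefore
\begin{align*}
 \frac12\int_\Gamma\bigl(\|d_+\|_K^2+\|d_-\|_K^2\bigr)dm\le J+s^2\!\int_\Gamma(2+2\Re\varphi)\|x_2\|_K^2\,dm\le J+8s^2\beta^2 .
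\end{align*}
The coefficients of $d_\pm$ are $u_0=x_1\mp(1-s)x_2$ and $u_1=x_1\pm(1+s)x_2$. In both cases $\|u_1\|\ge1$ and
\begin{align*}
 \|u_0\|^2+\|u_1\|^2=2+2s^2\beta^2,\quad \langle u_1,u_0\rangle=k+s^2\beta^2,\quad |u_0\wedge u_1|^2=1-k^2 .
\end{align*}
Hence $2[\|d_\pm\|^2]+4\sqrt V|u_0\wedge u_1|\le4L_1+4\Delta$, where
\begin{align*}
 L_1=L+s^2\beta^2(1+\Re b)\ge L,\qquad \Delta=\sqrt{(1-k^2)V}-Y/2 .
\end{align*}
By Lemma~\ref{szego} and the concavity of $t\mapsto t^{1-\varepsilon}$,
\begin{align}\label{prod}
 \Sigma\le\Bigl(\frac{J+8s^2\beta^2}{1-\varepsilon}\Bigr)^{1-\varepsilon}(4L_1+4\Delta)^\varepsilon .
\end{align}

Lemma~\ref{variance} provides two bounds for $\Delta$. First,
$\Delta\le\sqrt{(1-k^2)V}-\frac56V\le\frac3{10}(1-k^2)$,
so that $4\varepsilon\Delta\le\frac65k(1-k)\le\frac{12}5\beta^2$ by \eqref{absurd}. Second,
$L\ge1-k+\frac k2(1-|b|^2)\ge1-k+\frac43kV$, and thus
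\begin{align*}
 \tfrac38L+\tfrac56V\ge\tfrac38(1-k)+\tfrac{3k+5}6V\ge\sqrt{(1-k)\tfrac{3k+5}4V}\ge\sqrt{(1-k^2)V},
\end{align*}
so that $\Delta\le\frac38L\le\frac38L_1$. Moreover, \eqref{absurd} and $\varepsilon(1+\Re b)<a$ give
\begin{align*}
 J+8s^2\beta^2+4\varepsilon L_1<Q:=4ka+(8+4a)s^2\beta^2 .
\end{align*}
We insert each bound for $\Delta$ in \eqref{prod}, and use the weighted inequality of arithmetic and geometric means together with $(11/8)^\varepsilon\le1+\frac38\varepsilon$. The result is
\begin{align}\label{upper}
 \Sigma<Q+\min\bigl\{\tfrac{12}5\beta^2,\ \tfrac38\varepsilon Q\bigr\}.
\end{align}

\smallskip\noindent{\it Lower bound for $\Sigma$.}
Write $\frac{1-\varphi(0)}{1+\varphi(0)}=h_1+ih_2$ with $h_1,h_2$ real, and put $x_0=x_1-ih_2x_2$. Then
\begin{align*}
 d_+(0)=(1+\varphi(0))\bigl(x_0-(h_1-s)x_2\bigr),\quad
 d_-(0)=(1+\overline{\varphi(0)})\bigl(x_0+(h_1-s)x_2\bigr).
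\end{align*}
Since $\|Z\|\le1$, it follows that
\begin{align*}
 \Sigma&=|1+\varphi(0)|^2\bigl(\|x_0\|^2+(h_1-s)^2\beta^2-2(h_1-s)\Re\langle Zx_0,x_2\rangle\bigr)\\
 &\ge(1+a)^2\bigl(\|x_0\|-|h_1-s|\beta\bigr)^2 .
\end{align*}
Here $\|x_0\|\ge\alpha>\beta$ and
\begin{align*}
 0<h_1=\frac{1-|\varphi(0)|^2}{|1+\varphi(0)|^2}\le h:=\frac{1-a}{1+a}<1 .
\end{align*}

Let $\tau=\beta/\alpha$ and $P=\alpha^2(1+a)^2$. Any $t\in[0,\tau h]$ can be written as $t=\tau s_0$ with $0\le s_0\le h$. We choose $s=\min\{s_0,h_1\}$, so that $0\le h_1-s\le h-s_0$. We have
\begin{align*}
 k=\alpha^2(1-\tau^2),\qquad \frac{4a}{(1+a)^2}=1-h^2,\qquad\frac{8+4a}{(1+a)^2}=(1+h)(3+h).
\end{align*}
In the notation of Lemma~\ref{elem}, this gives $\Sigma\ge P\,S(t)$ and $Q\le P\,R(t)$. Furthermore $\frac{12}5\beta^2=\frac35\tau^2(1+h)^2P$, and $\varepsilon<\frac k{1+k}=\frac{1-\tau^2}2$. Thus \eqref{upper} implies
\begin{align*}
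 S(t)-R(t)<\min\bigl\{\tfrac35\tau^2(1+h)^2,\ \tfrac3{16}(1-\tau^2)R(t)\bigr\}\qquad\text{for all }t\in[0,\tau h].
\end{align*}
This contradicts Lemma~\ref{elem}. Hence $\|T\|\le4$.

\smallskip\noindent{\it Optimality.}
Fix $\omega\in(0,2\pi)$ and $r=1$. For large $N$, the triangle $E_1$ with vertices $1$, $1+iN^2$ and $1+iNe^{i\omega/2}$ meets $\T$ in $\Gamma=\{e^{i\theta}\,;0\le\theta\le\omega\}$. Outside $E$ we define, with the principal square root,
\begin{align*}
 u(z)=\Bigl(\frac{z-1}{z-1-iN^2}\Bigr)^{1/2},\qquad
 \varphi=\frac{1-u}{1+u}\cdot\frac{N^{-3/4}-u}{N^{-3/4}+u}\cdot\frac{N^{-2}-u}{N^{-2}+u}.
\end{align*}
The segment $[1,1+iN^2]$ is part of $\partial E$. Hence $\Re u>0$, $|\varphi|\le1$, $\varphi(\infty)=0$, and $\varphi$ extends continuously to $\partial E$ with $\varphi(1)=1$. By Fej\'er's theorem, $\varphi$ is a uniform limit on $\partial E$ of functions $\overline{f\circ\Phi}$, where $f$ is a polynomial bounded by $1$ on $\D$ with $f(0)=0$.

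Take for $A$ a scalar $z$ in the interior of $E$, so that (a) holds and $d\mu=\frac1\pi d_\sigma\arg(\sigma-z)$. This measure has mass $2$ and, since $M_1\ge0$, total variation at most $4$. Letting $z\to1$ in $\int\varphi\,d\mu=2+\int(\varphi-1)\,d\mu$, we get the limit
\begin{align}\label{limit}
 2+\frac1\pi\int_0^{\omega/2}\varphi(\sigma_\theta)\,d\theta-\int_\Gamma\varphi\,dm ,
\end{align}
where $\sigma_\theta$ is the point in which the ray $1+ie^{i\theta}\mathbb R_+$ meets the side opposite to $1$.

Now let $N\to\infty$. For fixed $\theta>0$, the distance $|\sigma_\theta-1|$ is of exact order $N$, so $|u(\sigma_\theta)|$ is of exact order $N^{-1/2}$ and $\varphi(\sigma_\theta)\to1$. At a fixed point of $\Gamma\setminus\{1\}$, $|u|$ is of exact order $N^{-1}$ and $\varphi\to-1$. By dominated convergence \eqref{limit} tends to $2+\omega/\pi$, which is arbitrarily close to $4$.
\end{proof}

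\begin{proof}[Proof of Theorem~\ref{thm2}]
Here $\varphi=\Phi^{-n}$ and $T=F_n(A)^*$. We claim that
\begin{align}\label{c}
 |c|\le\frac{\omega_n}{2\pi}.
\end{align}
The bound $|c|\le\omega/2\pi$ is clear. The function $\log|\Phi|$ is positive and harmonic in $\D$, and vanishes on $\Gamma$. By the Schwarz integral formula, $\chi(\theta)=-\arg\Phi(e^{i\theta})$ satisfies in the interior of $\Gamma$
\begin{align*}
 \chi'(\theta)=\int_G\frac{\log|\Phi(e^{it})|}{2\sin^2\frac{\theta-t}2}\,\frac{dt}{2\pi}\ge\frac12\log\frac1\gamma .
\end{align*}
This formula also shows that $\chi'$ is convex, so $1/\chi'$ is unimodal. An integration by parts, as in van der Corput's lemma, gives $|\int e^{in\chi}d\theta|\le\frac2n\sup(1/\chi')$. This proves \eqref{c}.

We also have $|c|=|\varphi(0)-\varepsilon b|\le\gamma^n+\varepsilon$ and $\rho_1=3-\varepsilon$. Parts (i) and (ii) now follow from \eqref{mass} and Theorem~\ref{thm1}.

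For (iii), let $\eta=10^{-48\pi/\omega}$, let $x,y$ be unit vectors, and put $d=\varphi x+y$. As $|\varphi|=1$ on $\Gamma$, we have $J=\int_\Gamma\|d\|_K^2dm\le\int_\T\|d\|_K^2dm\le8$. Consider in $\D$ the holomorphic function
\begin{align*}
 H(z)=(2zI-z^2B-B^*)(I-zB)^{-1}=-B^*+z\,(2I-B^*B)+\cdots .
\end{align*}
On $\T$ we have $0\le2I-zB-\bar zB^*\le4I$, and hence $\|Hd\|^2\le4\|d\|_K^2$ by \eqref{K}.

The first two Taylor coefficients of $Hy$ cannot both be small. Indeed, the operator
\begin{align*}
 X=B\bigl(2I-\Re(\bar\nu A)\bigr)B^*=2BB^*-\Re(\nu B)
\end{align*}
is positive, and $\|X\|\le9$ because $\|B\|\le2$ and $w(B)\le1$. If $t=\|B^*y\|\le\frac1{100}$, then $\|Xy\|^2\le9\langle Xy,y\rangle\le9(t+2t^2)$. Therefore
\begin{align*}
 \|By\|=\|4BB^*y-\bar\nu B^*y-2Xy\|\le9t+6\sqrt{t+2t^2}<1,
\end{align*}
and so $\|(2I-B^*B)y\|\ge2-\|By\|^2\ge1$. In either case, Cauchy's estimates provide a point $z_0$ with $|z_0|=\frac12$ and $\|H(z_0)y\|\ge\frac1{200}$.

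We have $\|H(z_0)\|\le7$. By Harnack's inequality and the assumption on $n$, also $|\varphi(z_0)|\le\gamma^{n/3}\le\frac1{2800}$. Thus $\|H(z_0)d(z_0)\|\ge\frac1{400}$. The Poisson kernel at $z_0$ lies between $\frac13$ and $3$, so the harmonic measure $\lambda$ of $\Gamma$ at $z_0$ is at least $\omega/6\pi$. Since $\log\|Hd\|$ is subharmonic, Jensen's inequality on $\Gamma$ and on $G$ gives
\begin{align*}
 400^{-2}\le\Bigl(\frac{12J}\lambda\Bigr)^\lambda\Bigl(\frac{96}{1-\lambda}\Bigr)^{1-\lambda}\le192\,(J/8)^{\omega/6\pi}.
\end{align*}
Hence $J\ge8\eta$ for all unit vectors $x,y$. From \eqref{J}, \eqref{c} and $\omega_n\le4\eta$ we conclude that
$\|T\|\le\rho_2+2|c|-4\eta\le\rho_2-\eta=1+v(E)-\eta$.
\end{proof}

\begin{remark}\label{rem}{\rm
{\bf(1)} The limit of \eqref{limit} shows that, for the Faber transform in case (a), the constant $2+\omega/\pi$ of \cite{BC} is optimal for each $\omega$. In case (b) the optimal constant for a given $\omega$ lies between $2+\omega/\pi$ and $\min\{2+2\omega/\pi,4\}$. We do not know its value.
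\\{\bf(2)} The optimality in Theorem~\ref{thm1} concerns combinations of Faber polynomials. For a single $F_n$ we only know that the best constant valid for all $E$ and $n$ lies in $[3,4]$. The lower bound comes from arcs of $\T$, which are decreasing limits of admissible crescents and whose Faber polynomials are classical, see for instance \cite{He}. For such an arc, $\Phi^{-1}(\zeta)=\zeta\frac{\gamma\zeta+1}{\zeta+\gamma}$ and
\begin{align*}
 F_n(\Phi^{-1}(\zeta))=\zeta^n+\Bigl(-\frac{\gamma\zeta+1}{\zeta+\gamma}\Bigr)^n-(-\gamma)^n .
\end{align*}
For $n\ge3$, $\gamma=\cos(\pi/n)$ and $\zeta=-e^{i\pi/n}$, the modulus is $2+\cos^n(\pi/n)$, which tends to $3$.
}\end{remark}

\section{Consequences for Krylov subspace methods}

The GMRES residuals satisfy $\|r_n\|\le\delta_n(A)\|r_0\|$. By \cite[Lemma~1]{BC}, which goes back to \cite{KP}, we have $|F_n(0)|\ge N_n:=\gamma^{-n}-\gamma\,v(E)$. Thus \eqref{old} gives, for $N_n>0$,
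\begin{align}\label{oldgmres}
 \delta_n(A)\le\frac{\rho_\ell+\ell\omega/2\pi}{N_n}.
\end{align}

\begin{corollary}\label{cor}
Let $\ell$ and $\rho_\ell$ be as in \eqref{rho}. If $N_n>\ell\omega_n/2\pi$, then
\begin{align}\label{newgmres}
 \delta_n(A)\le\frac{\rho_\ell}{N_n-\ell\omega_n/2\pi}.
\end{align}
In case {\rm(b)} we also have $\delta_n(A)\le(\rho_2-\eta)/N_n$ whenever $n\log(1/\gamma)>1/\eta$.
\end{corollary}

\begin{proof}
By \eqref{mass} and \eqref{c}, there is a number $c_n$ with $|c_n|\le\omega_n/2\pi$ and $\|F_n(A)+\ell c_nI\|\le\rho_\ell$. This property passes from the sets $E^t$ of \S2 to $E$ along a subsequence. The polynomial $(F_n+\ell c_n)/(F_n(0)+\ell c_n)$ then gives \eqref{newgmres}. The second claim follows from Theorem~\ref{thm2}(iii), using $F_n/F_n(0)$.
\end{proof}

Since $\omega_n\le\omega$, the bound \eqref{newgmres} is smaller than \eqref{oldgmres} whenever the latter is less than the trivial bound $1$. The approach through spectral sets in \cite{CG2} bounds $\delta_n(A)$ by $\rho_\ell\min\|p\|_{L^\infty(E)}$, the minimum being taken over $\deg p\le n$, $p(0)=1$. By the maximum principle for $p/\Phi^n$, this is never less than $\rho_\ell\gamma^n$. The explicit bound \eqref{newgmres} reaches $\rho_\ell\gamma^n$ up to a factor $1+O(\gamma^n)$, and in case (b) the second bound of Corollary~\ref{cor} is below $\rho_2\gamma^n$ for large $n$.

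As an example, take the lens $E=\{z\,;|z-c_1|\le r_1,\ |z-c_0|\ge r_0\}$ of \cite[Corollary~6]{BC}, where $w(A-c_1)\le r_1$ and $w((A-c_0)^{-1})\le1/r_0$, and where the concave arc has opening angle $2\theta_0$. The bound obtained there is $\|F_n(A)\|\le2+4\theta_0/\pi$. Theorem~\ref{thm2}, applied to $A-c_0$, gives in addition
\begin{align*}
 \|F_n(A)\|\le\min\Bigl\{4,\ 2+\frac{2\theta_0}\pi+\frac4{\pi n\log|\Phi(c_0)|}\Bigr\}.
\end{align*}

\end{document}
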